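# Tight Convergence Rates for Gradient Masked Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient masked averaging (GMA) is an aggregation rule for federated learning that damps the coordinates on which the clients' updates disagree in sign. Its existing convergence theorem replaces this mask by a random one, independent of the updates, with mean at least $\alpha$. We remove both requirements and determine the worst-case nonconvex rate of GMA with its actual mask, up to a factor that depends only on the agreement threshold. With $N$ clients, $K$ local steps, gradient variance $\sigma^2$ and heterogeneity $\zeta^2$, the attainable squared gradient norm has order $\sigma^2/(KN^{1/3})+\min\{\zeta^2,\sigma^2/K\}$ for odd $N$ and $\sigma^2/(KN^{1/3})+\zeta^2$ for even $N$. We also settle the independent-mask model. There the rate improves from $\alpha^{-1}(KT)^{-1/2}+\alpha^{-2}T^{-1}$ to $\alpha^{-1}(NKT)^{-1/2}+\alpha^{-1}T^{-1}$, and we prove a matching lower bound.

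## 1 Introduction

In federated learning (FL), clients take several stochastic gradient steps on their own data and a server averages their updates (McMahan et al., 2017). Tenison et al. (2023) proposed multiplying each coordinate of this average by a score of sign agreement among the clients. They call the rule gradient masked averaging, and report that it improves test accuracy on heterogeneous data.

Their main theoretical result, Proposition 4.8, concerns an $L$-smooth objective $f$ with initial gap $D$. It bounds the mean squared gradient over $T$ rounds by
$$
O\Big(\frac1\alpha\sqrt{\frac{LD\bar\sigma^2}{KT}}+\frac{LD}{\alpha^2T}\Big),\tag{1}
$$
where $\bar\sigma^2$ collects the gradient noise and the heterogeneity. The result assumes bounded gradients, and a binary mask that has mean at least $\alpha$ and is independent of the stochastic gradients. Its authors describe the mask assumption as a simplification. The mask of GMA is computed from the same updates that it multiplies, and it can vanish.

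**Our Contributions** are the following.

- **The actual mask.** We prove a rate for unmodified GMA with no assumption on the mask (Proposition 4.9), and a matching lower bound (Proposition 5.1(b)). With $P=LD/T+\sigma^2/(NK)$, the rate for odd $N$ is
$$
P+\min\{\zeta^2,NP\}+\min\Big\{\frac{\sigma^2}{K},\Big(\frac{N\sigma^2P^2}{K}\Big)^{1/3}\Big\}.
$$
For even $N$ the middle term becomes $\zeta^2$.
- **Masks with mean at least $\alpha$.** We improve both terms of (1), drop the bounded-gradient assumption, and allow any dependence between mask and noise (Proposition 4.7). Every term of the resulting bound is necessary (Proposition 5.1(a)).
- **Design consequences.** Making the mask continuous at its threshold lowers $N^{-1/3}$ to $N^{-2/3}$. Delaying the mask by one round, and keeping it away from zero, removes the error floor (Corollary 4.10).

## 2 Related Work

**Federated Learning.** Separate client and server learning rates give FedAVG a linear speedup in $N$ and make client drift negligible (Karimireddy et al., 2020; Yang et al., 2021). Our drift lemma is of the standard kind used there and in Reddi et al. (2021). The agreement mask descends from the AND-mask of Parascandolo et al. (2020). We know of no earlier rate for GMA with its actual mask.

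**Masked and Sign-Based Updates.** Mohtashami et al. (2022) study SGD with binary masks chosen before the gradient is sampled. Their bound has the shape of our independent-mask upper bound, with the worst retained fraction of the squared gradient in place of $\alpha$. That part of our analysis combines known arguments, and its optimality is what we add.

Joo et al. (2026) analyze a mask that depends on the current gradient through a score bounded away from zero. Fang et al. (2026) isolate the error caused by correlation between noise and a preconditioner of bounded spectrum, using Young's inequality as we do in Lemma 4.6. Chen et al. (2020) show that signSGD with majority vote can fail on heterogeneous data. In GMA the vote only sets a coordinatewise step size, and the difficulty is to control how small that step size becomes.

**Lower Bounds.** From Drori & Shamir (2020) we borrow two ideas: keeping the gradient constant along the trajectory, and raising the objective by noise in fresh coordinates. Rare large gradients were used to mislead Adam by Reddi et al. (2018), and signSGD by Karimireddy et al. (2019). Delaying a scaling factor to decorrelate it from the noise is the idea behind AdaShift (Zhou et al., 2019).

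## 3 Methods

### 3.1 Federated Aggregation

The objective is $f=\frac1N\sum_{n=1}^NF_n$ on $\mathbb R^d$. As in the analysis of Tenison et al., every client takes part in every round. In round $t$, client $n$ starts from $w^n_{t,0}=w_t$ and computes
$$
w^n_{t,k+1}=w^n_{t,k}-\eta_l\nabla f_n(w^n_{t,k};z^n_{t,k}),\qquad G^n_t=\frac1K\sum_{k=0}^{K-1}\nabla f_n(w^n_{t,k};z^n_{t,k}).
$$
Its update is $\Delta^n_t=-K\eta_lG^n_t$. Let $G_t=\frac1N\sum_nG^n_t$. Given a mask $m_t\in[0,1]^d$ and a server rate $\eta_g$, the server sets
$$
w_{t+1}=w_t-\gamma\,m_t\odot G_t,\qquad \gamma=K\eta_l\eta_g.\tag{2}
$$
We also write $\theta=LK\eta_l$. Choosing $(\eta_l,\eta_g)$ is the same as choosing $(\theta,\gamma)$.

### 3.2 Gradient Masked Aggregation

For a threshold $\tau$, the agreement score and the GMA mask are
$$
A_{t,j}=\Big|\frac1N\sum_n\operatorname{sign}(G^n_{t,j})\Big|,\qquad m_{t,j}=\begin{cases}1,&A_{t,j}\ge\tau,\\ A_{t,j},&A_{t,j}<\tau.\end{cases}\tag{3}
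$$
We take $\operatorname{sign}(0)=1$. Then $A_{t,j}\ge\alpha_N$, where $\alpha_N=1/N$ for odd $N$ and $\alpha_N=0$ for even $N$. Under the convention $\operatorname{sign}(0)=0$, our upper bounds still hold with $\alpha_N$ replaced by $0$.

## 4 Method Analysis

Let $\mathbb E_t$ denote expectation given everything before round $t$.

**Assumption 4.1 (Lipschitz gradient).** Each $\nabla F_n$ is $L$-Lipschitz, and $f(w_0)-\inf f\le D$, where $L,D>0$.

**Assumption 4.2 (Finite variance).** Samples are drawn independently across clients and steps. For all $n$ and $w$, the vector $\nabla f_n(w;z)$ has mean $\nabla F_n(w)$, and $\mathbb E\|\nabla f_n(w;z)-\nabla F_n(w)\|^2\le\sigma^2$.

**Assumption 4.3 (Global variance).** For all $w$, $\frac1N\sum_n\|\nabla F_n(w)-\nabla f(w)\|^2\le\zeta^2$.

Put $s^2=\sigma^2/K$, $v=\sigma^2/(NK)$, $g_t=\nabla f(w_t)$ and $p_{t,j}=\mathbb E_tm_{t,j}$. Decompose
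$$
G^n_t=\nabla F_n(w_t)+\xi^n_t+\psi^n_t,\qquad \psi^n_t=\frac1K\sum_k\big(\nabla F_n(w^n_{t,k})-\nabla F_n(w_t)\big).
$$
The noise $\xi^n_t$ is an average of $K$ martingale differences, so $\mathbb E_t\xi^n_t=0$ and $\mathbb E_t\|\xi^n_t\|^2\le s^2$. The clients are conditionally independent, so $\xi_t=\frac1N\sum_n\xi^n_t$ satisfies $\mathbb E_t\|\xi_t\|^2\le v$.

We say that the mask has *coupling* $\rho\in[0,1]$ if, for all $t$ and $j$,
$$
\big(\mathbb E_t[m_{t,j}\xi_{t,j}]\big)^2\le\rho\,p_{t,j}\,\mathbb E_t\xi_{t,j}^2.
$$
Every mask has coupling $1$, by Cauchy–Schwarz and $m^2\le m$. A mask that is independent of the current samples has coupling $0$.

The next assumption is not used for the mask (3).

**Assumption 4.4 (Mean of the mask).** For all $t$ and $j$, $p_{t,j}\ge\alpha>0$.

We want to bound $\mathcal G$ below, and will do so through $\mathcal Q$ and $\delta$:
$$
\mathcal G=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2,\qquad \mathcal Q=\frac1T\sum_{t<T}\mathbb E\sum_jp_{t,j}g_{t,j}^2,\qquad \delta=\frac1{NT}\sum_{t<T}\sum_n\mathbb E\|\psi^n_t\|^2 .
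$$
The bounds are expressed in terms of
$$
P=\frac D{\gamma T}+L\gamma v+\rho v+\theta^2(\zeta^2+s^2),\qquad P_\rho=\frac{LD}T+\sqrt{\frac{LDv}T}+\rho v .
$$
Call the rates *tuned* if $\gamma=\min\{1/(6L),\sqrt{D/(LvT)}\}$ and $\theta^2(\zeta^2+s^2)\le LD/T$. Tuned rates give $P\le7P_\rho$.

**Lemma 4.5 (Client drift).** Under Assumptions 4.1–4.3, if $\theta\le1/8$, then $\delta\le3\theta^2\mathcal G+3P$.

The proof is in Appendix A.

**Lemma 4.6 (Masked descent).** Under Assumptions 4.1–4.3, if the mask has coupling $\rho$ and $L\gamma\le1/6$, then $\mathcal Q\le6P+5\delta$.

*Proof.* Fix $t$ and drop it from the notation. Let $Q=\sum_jp_jg_j^2$ and $\psi=\frac1N\sum_n\psi^n$, so that $G=g+\xi+\psi$. Young's inequality gives
$$
|g_j\mathbb E_t[m_j\xi_j]|\le\tfrac14p_jg_j^2+\rho\,\mathbb E_t\xi_j^2,\qquad |m_jg_j\psi_j|\le\tfrac14m_jg_j^2+\psi_j^2 .
$$
Hence $\mathbb E_t\langle g,m\odot G\rangle\ge Q/2-\rho v-\mathbb E_t\|\psi\|^2$. We also have $\mathbb E_t\|m\odot G\|^2\le3(Q+v+\mathbb E_t\|\psi\|^2)$. By smoothness and $L\gamma\le1/6$,
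$$
\mathbb E_tf(w_{t+1})\le f(w_t)-\gamma\Big(\tfrac14Q-\rho v-\tfrac32L\gamma v-\tfrac54\mathbb E_t\|\psi\|^2\Big).
$$
Sum over $t$ and use $\|\psi\|^2\le\frac1N\sum_n\|\psi^n\|^2$. ∎

**Proposition 4.7 (Convergence for general masks).** Let Assumptions 4.1–4.4 hold, and let the mask have coupling $\rho$. If $L\gamma\le1/6$ and $\theta\le\sqrt\alpha/8$, then $\mathcal G\le28P/\alpha$. If the rates are also tuned, then
$$
\mathcal G=O\Big(\frac1\alpha\sqrt{\frac{LD\sigma^2}{NKT}}+\frac{LD}{\alpha T}+\frac{\rho\sigma^2}{\alpha NK}\Big).\tag{4}
$$

*Proof.* The two lemmas give $\alpha\mathcal G\le\mathcal Q\le21P+15\theta^2\mathcal G$, and $15\theta^2\le\alpha/4$. ∎

The setting of (1) is $\rho=0$. The proof of (1) fixes $\eta_g=1$, and we obtain an improvement under that restriction too. Take $L\gamma=\theta$ to be the least of $\sqrt\alpha/8$, $\sqrt{LD/(vT)}$ and $(LD/((\zeta^2+s^2)T))^{1/3}$. For $\rho=0$ this gives
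$$
\mathcal G=O\Big(\frac1\alpha\sqrt{\frac{LD\sigma^2}{NKT}}+\frac{(LD)^{2/3}(\zeta^2+s^2)^{1/3}}{\alpha T^{2/3}}+\frac{LD}{\alpha^{3/2}T}\Big).
$$
Everything so far also holds for client weights $\lambda_n$, with weighted averages throughout and $v=s^2\sum_n\lambda_n^2$.

We now turn to the actual mask. The next lemma replaces Assumption 4.4. It shows that noise can lower the mean agreement only by making the signs fluctuate, and that these fluctuations keep the vote away from a tie.

**Lemma 4.8 (Expected agreement).** Let $X_1,\dots,X_N$ be independent and square integrable, and let $g\ne0$. Put
$$
S=\sum_n\operatorname{sign}X_n,\quad A=\frac{|S|}N,\quad V=\operatorname{Var}S,\quad y^2=\frac1N\sum_n(\mathbb EX_n-g)^2,\quad r^2=\frac1N\sum_n\operatorname{Var}X_n .
$$

1. $\mathbb E|S|\ge V/(2\sqrt{3V+4})$.
2. If $g^2\ge32y^2$ and $g^2\ge8r^2$, then $\mathbb EA\ge1/2$.
3. If $g^2\ge32y^2$ and $r^2/N\le g^2\le8r^2$, then $\mathbb EA\ge|g|/(1300\,r\sqrt N)$.

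*Proof.* (1) The variable $U=S-\mathbb ES$ is a sum of independent centered terms bounded by $2$, so $\mathbb EU^4\le3V^2+4V$. Hölder's inequality gives $V\le(\mathbb E|U|)^{2/3}(\mathbb EU^4)^{1/3}$. Finally, $\mathbb E|U|\le2\mathbb E|S|$.

The rest of the proof works for any value of $\operatorname{sign}(0)$ in $\{-1,0,1\}$, so we may assume $g>0$.

(2) We have $\Pr(X_n\le0)\le\mathbb E(X_n-g)^2/g^2$. Thus $\mathbb EA\ge1-2(y^2+r^2)/g^2\ge1/2$.

(3) Call $n$ *good* if $|\mathbb EX_n-g|\le g/2$ and $\operatorname{Var}X_n\le8r^2$. By Markov's inequality, each condition fails for at most $N/8$ indices. Let $q_n=\Pr(\operatorname{sign}X_n=1)$. For good $n$, Cantelli's inequality gives
$$
q_n\ge\frac{g^2/4}{g^2/4+8r^2}\ge\frac{g^2}{40r^2}.
$$
Let $H=\sum_{n\text{ good}}(1-q_n)$.

If $H\le N/8$, then $\mathbb ES\ge N-2(H+N/4)\ge N/4$. This suffices, because $g\le\sqrt8\,r$.

If $H>N/8$, set $x=g\sqrt N/r\ge1$. Then $V\ge\sum_nq_n(1-q_n)\ge x^2/320$. The bound in (1) increases with $V$, so
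$$
\mathbb E|S|\ge\frac{x^2/320}{2\sqrt{3x^2/320+4}}\ge\frac x{1300}.\qquad∎
$$

Define the rate function
$$
R(P)=P+\min\Big\{\zeta^2,\frac P{\alpha_N}\Big\}+\min\big\{s^2,(Ns^2P^2)^{1/3}\big\},
$$
with $P/0=\infty$. It is increasing, and $R(cP)\le cR(P)$ for $c\ge1$.

**Proposition 4.9 (Convergence of GMA).** Let Assumptions 4.1–4.3 hold, with $L\gamma\le1/6$ and $\theta\le1/24$. Suppose that $m_{t,j}\ge A_{t,j}$ and that the mask has coupling $\rho\ge1/N$. Then $\mathcal G=O(R(P))$, with an absolute constant. In particular, for every $\tau$ and $N$, the mask (3) with tuned rates satisfies
$$
\mathcal G=O\big(R(P_1)\big),\qquad\text{where } P_1=\Theta\Big(\frac{LD}T+\frac{\sigma^2}{NK}\Big).
$$

*Proof.* Condition on the past and apply Lemma 4.8 to $X_n=G^n_{t,j}$ and $g=g_{t,j}$. This defines $y_{t,j}$ and $r_{t,j}$. Coordinates with $g_{t,j}=0$ contribute nothing below.

For an array $x_{t,j}$, write $[x]=\frac1T\sum_t\mathbb E\sum_jx_{t,j}$. Then $[g^2]=\mathcal G$ and $[pg^2]=\mathcal Q$. The decomposition of $G^n_t$ gives
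$$
[y^2]\le2\zeta^2+2\delta,\qquad[r^2]\le2s^2+2\delta.\tag{5}
$$

We first bound the drift. Lemma 4.8(2) implies $g^2\le2pg^2+32y^2+8r^2$ pointwise. Together with (5) and Lemma 4.6, this yields
$$
\mathcal G\le12P+64(\zeta^2+s^2)+90\delta.
$$
Substitute this into Lemma 4.5. Since $270\theta^2<1/2$ and $\theta^2(\zeta^2+s^2)\le P$, we get $\delta\le400P$. Hence $\mathcal Q=O(P)$.

Now split $[g^2]$ according to three cases.

*Case $g^2<32y^2$.* By (5), this part is $O(\zeta^2+P)$. It is also at most $\mathcal Q/\alpha_N$. So it is $O(P+\min\{\zeta^2,P/\alpha_N\})$.

*Case $g^2\ge32y^2$ and $g^2\ge8r^2$.* By Lemma 4.8(2), this part is at most $2\mathcal Q$.

*Case $32y^2\le g^2<8r^2$.* By (5), this part is $O(s^2+P)$, which is enough when $s^2\le P$. Suppose that $s^2>P$, so that $[r^2]=O(s^2)$. By Lemma 4.8(3), either $g^2<r^2/N$ or $g^2\le(1300\sqrt N\,r\,pg^2)^{2/3}$. By Hölder's inequality, the part is then at most
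$$
\frac{[r^2]}N+1300^{2/3}\big(N[r^2]\mathcal Q^2\big)^{1/3}=O\Big(\frac{s^2}N+(Ns^2P^2)^{1/3}\Big).
$$
The last term dominates $s^2/N$, because $P\ge\rho v\ge s^2/N^2$.

Adding the three parts proves the bound. The mask (3) satisfies the hypotheses with $\rho=1$. ∎

**Corollary 4.10 (Two modified masks).** Let Assumptions 4.1–4.3 hold.

1. For $\tau\in(0,1]$, the continuous mask $m_{t,j}=\min\{1,A_{t,j}/\tau\}$ satisfies Proposition 4.9 with $\rho=\min\{1,6/(\tau^2\sqrt N)\}$.
2. Let $m_0=\mathbf 1$, and let $m_t$ be the coordinatewise maximum of $\alpha$ and the mask (3) computed in round $t-1$. Then Proposition 4.7 applies with $\rho=0$.

*Proof.* (1) The mask is a $1/(\tau N)$-Lipschitz function of $S$, so its conditional variance is at most $V/(\tau N)^2$. Since $V\le N$, Lemma 4.8(1) gives $p\ge V/(2N\sqrt{7N})$. Thus $\operatorname{Var}_t(m)\le6p/(\tau^2\sqrt N)$. Now use $(\mathbb E_t[m\xi])^2\le\operatorname{Var}_t(m)\,\mathbb E_t\xi^2$.

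(2) This mask is determined before round $t$. ∎

## 5 Worst-Case Instances

We show that both rates are attained. The local rate may be anywhere in the range $\eta_l\le1/(8LK)$ used by Tenison et al., and the server rate is unrestricted.

**Proposition 5.1 (Matching lower bounds).** Fix $L,D>0$, $\sigma,\zeta\ge0$, positive integers $N,K,T$, and rates $0<\eta_l\le1/(8LK)$ and $\eta_g>0$. In each case below there is an instance satisfying Assumptions 4.1–4.3 on which the stated bound holds with probability at least $3/4$.

**(a)** Let $\rho=0$ and $\alpha\in(0,1]$, or let $\rho\in(0,1]$ and $\alpha\in(0,3/4]$. For some mask with coupling $\rho$ that satisfies Assumption 4.4,
$$
\min_{t<T}\|\nabla f(w_t)\|^2\ge c\min\{LD,P_\rho/\alpha\},
$$
where $c>0$ is absolute. For $\rho=0$, the mask has independent Bernoulli entries and is independent of the data.

**(b)** Let $\tau\in(0,1)$, $N>1/\tau$ and $N\ge2/(1-\tau)$. For the mask (3) and a convex $f$,
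$$
\min_{t<T}\|\nabla f(w_t)\|^2\ge c_\tau\min\{LD,R(P_1)\},
$$
where $c_\tau>0$ depends only on $\tau$.

For the value $\tau=0.4$ recommended by Tenison et al., part (b) covers every $N\ge4$. The cap $LD$ is unavoidable, since $\|\nabla f(w_0)\|^2\le2LD$. The proof occupies Sections 5.1–5.3. In it, constants are absolute for (a) and may depend on $\tau$ for (b).

### 5.1 The Common Construction

Suppose first that $\gamma>4/L$. Take $F_n(w)=Lw^2/2$ on $\mathbb R$, $w_0=\sqrt{2D/L}$, no noise, and the mask $1$, which here agrees with (3). Each round multiplies $w_t$ by
$$
1-\eta_g\big(1-(1-L\eta_l)^K\big)\le1-L\gamma/2<-1.
$$
So $\|\nabla f(w_t)\|^2\ge2LD$ for all $t$. From now on, $\gamma\le4/L$.

We split the coordinates into two blocks. In the *pump*, the algorithm raises the objective. In the *brake*, the gradient is large but the mask slows the descent.

Let $a=(a^{\rm p},a^{\rm b})$ be a vector of slopes. Let $\Phi$ be a function of coordinates on which $a$ vanishes, with $\Phi(0)=0$ and $(L/2)$-Lipschitz gradient. We take $\Phi=0$ in all constructions but one. Set $w_0=0$ and
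$$
u(w)=D+\langle a,w\rangle+\Phi(w),\qquad f(w)=\min_x\Big\{\max(u(x),0)+\frac L2\|x-w\|^2\Big\}.
$$
Then $f\ge0$ and $f(0)\le D$, and $f$ is convex if $\Phi=0$.

The function $\Psi=\max(u,0)+\frac L2\|\cdot\|^2$ is $(L/2)$-strongly convex, and $f(w)=\frac L2\|w\|^2-\Psi^*(Lw)$. The subtracted term is convex and $2L$-smooth, so $f$ is $L$-smooth. Moreover,
$$
\nabla\Phi(w)=0\ \text{ and }\ u(w)>\|a\|^2/L\quad\Longrightarrow\quad\nabla f(w)=a.\tag{6}
$$
Indeed, $x=w-a/L$ is then a stationary point of the strongly convex inner problem, and $\nabla f(w)=L(w-x)$.

The clients have $F_n=f+\langle\mu_n,\cdot\rangle$, with $\sum_n\mu_n=0$. A stochastic gradient is $\nabla F_n(w)$ plus a fresh centered noise vector whose law depends only on $n$. The two blocks of the noise are independent, and each has variance at most $\sigma^2/2$. **All offsets $\mu_n$ and all noise vectors will be orthogonal to $a$.** They are zero unless specified.

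The *ideal run* is the algorithm with $\nabla f$ replaced by the constant $a$. In this run, let $W^{\rm p}_t$ and $W^{\rm b}_t$ be the decreases of $u$ caused by the two blocks in round $t$, divided by $\gamma$. For a block that does not involve $\Phi$, $W_t$ is that block's share of $\langle a,m_t\odot G_t\rangle$.

We say that a pump has *power* $\Pi\ge0$ if $\|a^{\rm p}\|^2\le LD/16$ and, with probability at least $7/8$, both of the following hold in the ideal run for all $t<T$:

- $\gamma\sum_{i<t}W^{\rm p}_i\le D/4-\gamma t\Pi/2$;
- at every local iterate of round $t$, $\nabla\Phi=0$ and $\Phi\ge\Phi(w_t)$.

An empty pump has power $0$.

**Lemma 5.2 (Constant gradient).** Suppose that the pump has power $\Pi$ and that $\|a^{\rm b}\|^2\le LD/16$. Suppose also that the $W^{\rm b}_t$ are i.i.d. and nonnegative, with
$$
\mathbb EW^{\rm b}_t\le B:=\frac1{16}\Big(\Pi+\frac D{\gamma T}\Big).
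$$
Then, with probability at least $3/4$, the true run has $\nabla f(w_t)=a$ for all $t<T$.

*Proof.* The running averages of $W^{\rm b}_t$ form a nonnegative reversed martingale. By Doob's inequality, they are all at most $8B$ with probability at least $7/8$. On this event and the pump's event, the ideal run satisfies
$$
u(w_t)\ge\tfrac34D+\gamma t\Pi/2-8\gamma tB\ge D/4\qquad(t<T).
$$
By orthogonality, the local steps of a round lower $\langle a,w\rangle$ by at most $K\eta_l\|a\|^2\le D/64$. So $u>D/8\ge\|a\|^2/L$ at every local iterate. By (6) and induction over the steps, the true run equals the ideal run. ∎

### 5.2 Raising the Objective

Two of the constructions use *spike noise*. For $q\in(0,1)$ and $\kappa>0$, let $\chi=\kappa(KI-q)$, where $I$ is Bernoulli with mean $q/K$. This variable is centered. Its average over the $K$ steps of client $n$ is
$$
\kappa(Z_n-q),\qquad Z_n\sim\operatorname{Bin}(K,q/K).
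$$
For distinct basis vectors $e_i,e_j$, the vector $\chi(e_i-e_j)$ has variance at most $\sigma^2/2$ whenever $\kappa^2q\le s^2/4$.

**Lemma 5.3 (Pumps).** There are pumps with the following powers:

1. $c\min\{LD,L\gamma v\}$, with mask $1$;
2. $c\min\{LD,\rho v\}$, with a mask of mean at least $3/4$ and coupling $\rho$;
3. $c_\tau\min\{LD,v\}$, with the mask (3) and $\Phi=0$, under the conditions of Proposition 5.1(b).

*Proof.* If the stated power is zero, use the empty pump. Assume that it is positive.

**(1)** Take $a^{\rm p}=0$ and noise $\pm\sigma'e_J$, where $\sigma'^2\le\sigma^2/2$ and the sign and the index $J$ are uniform. Use enough coordinates that the $NKT$ sampled indices are distinct with probability at least $7/8$.

On that event, each round moves $NK$ new coordinates from $0$ to $\pm h$, where $h=\gamma\sigma'/(NK)$. Within the pump, a local iterate differs from $w_t$ only in having some zero coordinates replaced by $\pm\eta_l\sigma'$.

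Choose one of the intervals $[0,h/2]$ and $[h/2,h]$ whose interior does not contain $\eta_l\sigma'$. Let $\varphi$ be even, with $\varphi(0)=0$. On $[0,\infty)$, let $\varphi'$ be the tent function with slopes $\pm L/2$ supported on the chosen interval. Then $\varphi\ge0$ and $\varphi(h)=Lh^2/32$, and $\varphi'$ vanishes at $0$, $\pm\eta_l\sigma'$ and $\pm h$.

Let $\Phi$ be the sum of $\varphi$ over the pump coordinates. On the event above, $W^{\rm p}_t=-L\gamma\sigma'^2/(32NK)$. Varying $\sigma'$ gives any power up to $L\gamma v/64$.

**Reduction for (2) and (3).** We will construct i.i.d. variables $W^{\rm p}_t$ with
$$
\mathbb EW^{\rm p}_t\le-\Pi,\qquad\mathbb E(W^{\rm p}_t)^2\le C\Pi^2,\qquad\Pi=\|a^{\rm p}\|^2,\tag{7}
$$
for a constant $C\ge1$. In both constructions, $\Pi$ can be lowered freely by scaling the slopes and the noise together. We may therefore impose $\Pi\le LD/(256C)$.

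The inequality of Dubins & Savage (1965) states the following. If $M_t$ is a martingale with $M_0=0$ and accumulated conditional variance $V_t$, then for $\lambda,\beta>0$,
$$
\Pr(\exists t:M_t\ge\lambda+\beta V_t)\le\frac1{1+\lambda\beta}.
$$
Apply it to the centered sums of $W^{\rm p}_t$, with $\lambda=D/(4\gamma)\ge LD/16$ and $\beta=1/(2C\Pi)$. Then $\beta V_t\le t\Pi/2$ and $\lambda\beta\ge8$. So (7) gives a pump of power $\Pi$.

Below, $\bar\chi$ is the average of the $NK$ scalar noise values of a round.

**(2)** Use two coordinates of slope $b$ and noise $\chi(e_1-e_2)$, with $\chi$ Gaussian. We can arrange $\bar\chi\sim\mathcal N(0,\omega^2)$ for any $\omega^2\le v/4$. Set
$$
m_1=1-\tfrac12\sqrt\rho\,\mathbf 1\{\bar\chi>0\},\qquad m_2=1.
$$
Then $\mathbb Em_1\ge3/4$ and $\operatorname{Var}m_1=\rho/16$, so the mask has coupling $\rho$. We have
$$
W^{\rm p}=b^2(1+m_1)-\tfrac12\sqrt\rho\,b\max(\bar\chi,0).
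$$
The choice $b=\sqrt\rho\,\omega/(8\sqrt{2\pi})$ gives (7) with $\Pi=2b^2$. At $\omega^2=v/4$, this is a constant multiple of $\rho v$.

**(3)** Let $\nu=(1-\tau)/2$. Since $\nu N\ge1$, we can partition the clients into $\ell\le3/\nu$ groups, each of size at most $\nu N$. Choose $q$ so that $(1-q/K)^K=1-\nu$. Then $\nu\le q<1$.

Use coordinates $0,1,\dots,\ell$, all with the same slope $b\in(0,\kappa q)$. A client in group $i$ has spike noise $\chi(e_0-e_i)$.

In a coordinate $i\ge1$, at least $(1-\nu)N$ clients report $b>0$. Hence $A_i\ge1-2\nu=\tau$ and $m_i=1$. It follows that
$$
W^{\rm p}=b^2(m_0+\ell)-b(1-m_0)\bar\chi .
$$

In coordinate $0$, client $n$ has positive sign exactly when $Z_n\ge1$. The number $Y$ of such clients has law $\operatorname{Bin}(N,\nu)$. On the event $\mathcal B=\{\nu<Y/N<1-\nu\}$ we have $1-m_0>2\nu$, and off this event $m_0=1$. Since $\mathbb E[Z_n\mid Z_n\ge1]=q/\nu$, we have $\mathbb E[\bar\chi\mid Y]=(\kappa q/\nu)(Y/N-\nu)$. Therefore
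$$
\mathbb E[(1-m_0)\bar\chi]\ge\frac{2c_0\kappa q}{\sqrt N},\qquad c_0:=\inf_{N>1/\tau}\sqrt N\,\mathbb E\big[(Y/N-\nu)\mathbf 1_{\mathcal B}\big].
$$

We check that $0<c_0\le1/2$. Each term of the infimum is positive, because the interval $(\nu N,(1-\nu)N)$ has length $\tau N>1$ and so contains an integer. By the central limit theorem and the boundedness of second moments, the terms converge to $\sqrt{\nu(1-\nu)/(2\pi)}$, which lies in $(0,1/2)$.

Choose $b=c_0\kappa q/((\ell+1)\sqrt N)$, which is less than $\kappa q$. Then $\mathbb EW^{\rm p}\le-(\ell+1)b^2=-\Pi$. Also $\mathbb E\bar\chi^2\le\kappa^2q/N=O_\tau(b^2)$, so (7) holds. At $\kappa^2q=s^2/4$ we get
$$
\Pi=\frac{c_0^2\,q\,v}{4(\ell+1)}\ge c_\tau v.\qquad∎
$$

### 5.3 Slowing the Descent

By Lemma 5.2, it remains to find brakes with large slope $\varepsilon$ and $\mathbb EW^{\rm b}\le B$. Below, $c'$ denotes a sufficiently small constant.

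*Proof of Proposition 5.1(a).* Use the stronger of pumps (1) and (2). We have $D/(\gamma T)\ge LD/(4T)$ and $D/(\gamma T)+L\gamma v\ge2\sqrt{LDv/T}$. Hence $B\ge c\min\{LD,P_\rho\}$.

The brake is one noiseless coordinate of slope $\varepsilon$, with an independent Bernoulli mask of mean $\alpha$. Then $\mathbb EW^{\rm b}=\alpha\varepsilon^2$, so we may take $\varepsilon^2=c'\min\{LD,P_\rho/\alpha\}$. ∎

*Proof of Proposition 5.1(b).* Pump (3) gives $B\ge c_\tau\min\{LD,P_1\}$. We build one brake for each term of $R(P_1)$ and use the one with the largest slope.

*First term.* One noiseless coordinate of slope $\varepsilon$ has $W^{\rm b}=\varepsilon^2$. So we may take $\varepsilon^2=c'\min\{LD,P_1\}$. This finishes the proof if $P_1\ge LD$. From now on assume $P_1<LD$, so that $B\ge c_\tau P_1$.

*Second term.* Use two noiseless coordinates of slope $\varepsilon$, with offsets $\mu_n=\beta_n(e_1-e_2)$. Give $\lceil N/2\rceil$ clients the value $\beta_n=2\varepsilon$. Give the others the common value in $[-4\varepsilon,-2\varepsilon]$ that makes the offsets sum to zero. Assumption 4.3 holds if $32\varepsilon^2\le\zeta^2$.

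Both agreement scores equal $\alpha_N<\tau$, so $W^{\rm b}=2\alpha_N\varepsilon^2$. We may take
$$
\varepsilon^2=c'\min\{LD,\zeta^2,P_1/\alpha_N\}.
$$

*Third term.* Assume $s>0$, and use two coordinates of slope $\varepsilon$ with $\varepsilon^2\le s^2/32$. Take spike noise with $q=16\varepsilon^2/s^2\le1/2$ and $\kappa=2\varepsilon/q$, so that $\kappa^2q=s^2/4$. Give $\lceil N/2\rceil$ clients the noise $\chi(e_1-e_2)$, and the others $\chi(e_2-e_1)$.

We always have $|\kappa(Z_n-q)|\ge2\varepsilon$, so each client has opposite signs in the two coordinates. The two masks therefore share a value $m$, and $W^{\rm b}=2\varepsilon^2m$.

Let $S$ be the sum of the signs in the first coordinate. The two kinds of client have opposite mean signs, so $|\mathbb ES|\le1$. Each sign has variance at most $4\Pr(Z_n\ge1)\le4q$, so $\mathbb E|S|\le1+2\sqrt{Nq}$. The mask (3) satisfies $m\le A/\tau$. Hence
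$$
\mathbb EW^{\rm b}\le\frac2\tau\Big(\frac{\varepsilon^2}N+\frac{8\varepsilon^3}{s\sqrt N}\Big).
$$
Since $s^2/N\le P_1$, we may take
$$
\varepsilon^2=c'\min\big\{LD,\ s^2,\ (Ns^2P_1^2)^{1/3}\big\}.\qquad∎
$$

### 5.4 Consequences

Let $\mathcal E$ be the worst case of $\mathbb E\min_{t<T}\|\nabla f(w_t)\|^2$ over instances of any dimension, minimized over $\eta_l\le1/(8LK)$ and $\eta_g>0$. In the ranges of Proposition 5.1, we have proved
$$
\mathcal E=\Theta\big(\min\{LD,P_\rho/\alpha\}\big)\ \text{ for general masks},\qquad\mathcal E=\Theta_\tau\big(\min\{LD,R(P_1)\}\big)\ \text{ for GMA}.
$$
The table shows what remains as $T\to\infty$, for fixed $\tau$ and $\zeta^2,s^2\le LD$. Recall that $s^2=\sigma^2/K$.

| Mask | Odd $N$ | Even $N$ |
|---|---|---|
| GMA mask (3) | $\Theta(s^2N^{-1/3}+\min\{\zeta^2,s^2\})$ | $\Theta(s^2N^{-1/3}+\zeta^2)$ |
| Continuous, Corollary 4.10(1) | $O(s^2N^{-2/3}+\min\{\zeta^2,s^2N^{-1/2}\})$ | $O(s^2N^{-2/3}+\zeta^2)$ |
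| Delayed, Corollary 4.10(2) | $0$ | $0$ |

So for fixed $K$, the conclusion (1) does not extend to the actual mask. It fails even when all clients share one convex objective and differ only in their noise laws.

For odd $N$, more local steps restore convergence. Since $R(P_1)=O(NP_1)$, unmodified GMA reaches $\mathcal G\le\epsilon$ with $T=O(1+NLD/\epsilon)$ and $K=O(1+\sigma^2/\epsilon)$, whatever the value of $\zeta$.

## 6 Conclusion

We determined the worst-case rate of gradient masked averaging, both in the independent-mask model and for the sign-agreement mask itself. Two effects produce the rate of the latter. Correlation between mask and noise can raise the objective in some coordinates, while near-tied votes slow the descent in others.

The lower bounds concern the iteration (2) with constant rates, $\eta_l\le1/(8LK)$, full participation and equal weights. We do not claim tightness for the continuous mask or under the restriction $\eta_g=1$. Client sampling and adaptive server optimizers remain open, as does an explanation of the test accuracy that GMA achieves in practice.

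## Appendix A. Proof of the Drift Bound

Fix $t$ and $n$, and let
$$
M=\max_{k<K}\big(\mathbb E_t\|w^n_{t,k}-w_t\|^2\big)^{1/2}.
$$
This is finite by Assumptions 4.1 and 4.2.

Write each local stochastic gradient as the sum of $\nabla F_n(w_t)$, its noise, and $\nabla F_n(w^n_{t,k})-\nabla F_n(w_t)$. The noise terms are martingale differences, so their partial sums have conditional $L^2$ norm at most $\sqrt K\sigma=Ks$. Minkowski's inequality gives
$$
M\le K\eta_l\big(\|\nabla F_n(w_t)\|+s+LM\big).
$$
Since $\theta\le1/8$, it follows that $LM\le\frac87\theta(\|\nabla F_n(w_t)\|+s)$. Therefore
$$
\mathbb E_t\|\psi^n_t\|^2\le L^2M^2\le3\theta^2\big(\|\nabla F_n(w_t)\|^2+s^2\big).
$$
By Assumption 4.3, $\frac1N\sum_n\|\nabla F_n(w_t)\|^2\le\|g_t\|^2+\zeta^2$. Averaging over $n$ and $t$ gives
$$
\delta\le3\theta^2(\mathcal G+\zeta^2+s^2)\le3\theta^2\mathcal G+3P.\qquad∎
$$
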